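# A Short Analysis of Policy Gradient with Active Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Active importance sampling (IS) lowers the variance of a policy gradient (PG) estimate by learning the policy that collects the data. Papini, Manganini, Metelli and Restelli (2024) bound the variance of an algorithm that fits this policy by cross-entropy and adds defensive samples, and they deduce an $O(\epsilon^{-4})$ convergence rate with a reduced variance term. We give a short, self-contained proof of this result. Its central step is one pointwise application of the Cauchy–Schwarz inequality, which also shows that the optimal IS variance is reached in the limit. The printed statement needs three corrections, and we justify each with a counterexample. We obtain the original constants under the conditions that the original proof uses. Under the printed assumptions alone, we obtain the same bounds with a dimension factor that cannot be avoided.

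## 1 Introduction

*Policy gradient* methods (Williams, 1992; Baxter and Bartlett, 2001) train a parametric policy by stochastic gradient ascent, so their sample complexity is driven by the variance of the gradient estimate. *Active importance sampling* reduces this variance by drawing trajectories from a behavioral policy chosen for the purpose.

Papini et al. (2024), henceforth PMMR, analyze such a method. Their main result is the variance bound of their Theorem 4, with the resulting convergence rate in their Corollary 1. (All statements and numbers refer to the arXiv version.) The difficulty is that the variance depends on a chi-square divergence from the optimal behavioral distribution, while cross-entropy fitting controls only a KL divergence. To connect the two, PMMR split the trajectory space by likelihood ratio, apply a truncated chi-square inequality on each part, and use joint convexity of $f$-divergences. We know of no other proof.

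**Original Contributions** We give a proof that uses none of these steps.

- We bound the variance of a defensive mixture by a single Cauchy–Schwarz inequality (Section 3.1).
- We bound the fitting error using the optimality condition of the fit, and deduce the main theorem. The convergence rate follows with one fixed step size, in place of a three-case analysis (Section 3.2).
- We correct the statement. The variance must be averaged over the fitting batch, and a fixed defensive weight must be at most $8/9$. Moreover, the dimension-free constant does not follow from the printed assumptions, so we prove the theorem both with and without the two extra properties that PMMR use (Section 3.2).

Proofs are in Appendix A and counterexamples in Appendix B. No result of PMMR is assumed.

## 2 Preliminaries

**Notation** Vector norms are Euclidean, and $\operatorname{Var}[X]=\mathbb E\|X-\mathbb EX\|^2$. The squared Hellinger distance is $H^2(p,q)=\int(\sqrt p-\sqrt q)^2\le2$. Applying $-\log x\ge1-x$ to $x=\sqrt{q/p}$ gives $H^2(p,q)\le D_{\mathrm{KL}}(p\|q)$.

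**Policy Gradient** Consider a Markov decision process with horizon $T$, discount factor $\gamma$ and rewards $|R|\le R_{\max}$. A policy $\pi_\theta$, with $\theta$ in a convex set $\Theta\subseteq\mathbb R^d$, induces a density $p_\theta$ on trajectories $\tau=(s_t,a_t)_{t=0}^{T-1}$. The objective is $J(\theta)=\mathbb E_{p_\theta}\sum_t\gamma^tR(s_t,a_t)$. Let $g_\theta(\tau)$ be any single-trajectory estimator with $\mathbb E_{p_\theta}g_\theta=\nabla J(\theta)$ and $\|g_\theta\|\le G$ almost surely.

**Behavioral Policy Optimization** For a given target $\theta$, write
$$p=p_\theta,\qquad f=\|g_\theta\|,\qquad Z=\mathbb E_pf,\qquad p_*=fp/Z .$$
We exclude the trivial case $Z=0$. The density $p_*$ is the minimum-variance behavioral distribution. At iteration $k$, with target $\theta=\theta_k$, the algorithm of PMMR takes three steps.

1. Draw $n=N_{\mathrm{BPO}}$ trajectories $\tau_i$ from $p$, and set $q=p_{\tilde\theta}$, where
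$$\tilde\theta\in\arg\max_{\theta'\in\Theta}\sum_{i=1}^nf(\tau_i)\sum_t\log\pi_{\theta'}(a_t^i|s_t^i).$$
2. Draw $N_{\mathrm{PG}}$ new independent trajectories, a fraction $\beta$ from $p$ and the rest from $q$. Let $v_k$ be the average of $p\,g_\theta/\Phi$ over them, where $\Phi=\beta p+(1-\beta)q$.
3. Set $\theta_{k+1}=\theta_k+\alpha v_k$.

As in PMMR, the maximizer is taken to exist and the iterates to remain in $\Theta$. If $\beta N_{\mathrm{PG}}$ is not an integer, one trajectory is assigned at random, so that the sampling densities average to $\Phi$.

**Second Moment** Define
$$M=\int\frac{p^2f^2}{\Phi}=Z^2\int\frac{p_*^2}{\Phi}.$$
Given $q$, the terms of $v_k$ are independent. Their means average to $\nabla J(\theta)$ and their second moments average to $M$. By Jensen's inequality, the squared norms of their means average to at least $\|\nabla J(\theta)\|^2$. Hence $v_k$ is unbiased for every $q$, and
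$$\operatorname{Var}[v_k\mid\theta_k]\le\frac{\mathbb EM-\|\nabla J(\theta_k)\|^2}{N_{\mathrm{PG}}},\tag{1}$$
where $\mathbb E$ averages over $q$ with the target fixed.

## 3 Theoretical Analysis

By (1), it suffices to bound $\mathbb EM$. We first do so for an arbitrary $q$, and then for the cross-entropy fit. Throughout, $H=H(p_*,q)$.

### 3.1 Behavior Policy Optimization Oracle

**Lemma 1.** *For every density $q$ and every $\beta\in(0,1]$,*
$$M\le\frac{Z^2}{1-\beta}+\frac{ZG}{\beta}H^2\qquad\text{and}\qquad M\le\frac{ZG}{\beta}.$$

The lemma comes from the identity
$$p_*=\sqrt{p_*q}+\sqrt{p_*}\,\big(\sqrt{p_*}-\sqrt q\big).$$
We charge the first term to the learned component $q$, which cancels exactly. We charge the second to the defensive component $p$, for which $p_*/p\le G/Z$.

**Theorem 1.** *Let $q$ be a possibly random density with $\mathbb EH^2\le\varepsilon\le1$, and let $\beta=\sqrt{\varepsilon/(2-\varepsilon)}$. Then*
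$$\mathbb EM\le4Z^2+2ZG\sqrt\varepsilon .$$

**Remark 1.** Here $G$ only needs to bound $f$ at the given target. The oracle of PMMR returns a $q$ with $D_{\mathrm{KL}}(p_*\|q)\le\varepsilon$, so Theorem 1 applies to it without averaging. For this $\beta$, the strongest bounds in their Theorems 2 and 3 amount to
$$M\le Z^2+4Z^2(2-\varepsilon)+4ZG\varepsilon+4Z(Z+G)\sqrt{\varepsilon(2-\varepsilon)},\qquad M\le9Z^2+Z(Z+2G)\sqrt\varepsilon .$$
Theorem 1 implies both. Their bound for arbitrary $\beta$ is false (Example 2), and Lemma 1 replaces it.

### 3.2 Convergence Rate

The next four assumptions are Assumptions 2–5 of PMMR.

**Assumption 1 (Exponential family).** $\pi_\theta(a|s)=h(a)\exp(\theta^\top\varphi(s,a)-A(\theta,s))$.

The score is then $\bar\varphi_\theta(s,a)=\varphi(s,a)-\mathbb E_{a'\sim\pi_\theta(\cdot|s)}\varphi(s,a')$. Let $\Sigma_\theta(s)$ be its covariance under $\pi_\theta(\cdot|s)$.

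**Assumption 2 (Realizability).** For each target, $p_*=p_{\theta^*}$ for some $\theta^*\in\Theta$.

**Assumption 3 (Subgaussianity).** $\mathbb E_{a\sim\pi_\theta(\cdot|s)}\exp(u^\top\bar\varphi_\theta(s,a))\le\exp(\sigma^2\|u\|^2/2)$ for all $\theta\in\Theta$, states $s$ and $u\in\mathbb R^d$.

Expanding at $u=0$ gives $\Sigma_\theta(s)\preceq\sigma^2I$.

**Assumption 4 (Explorability).** For each target, each $n\ge1$ and each $\theta'\in\Theta$,
$$\mathbb E\,\lambda_{\min}\big(\widehat{\mathcal F}(\theta')\big)\ge\lambda_*>0,\qquad\text{where}\quad\widehat{\mathcal F}(\theta')=\frac1n\sum_{i=1}^nf(\tau_i)\sum_t\Sigma_{\theta'}(s_t^i).$$

The proof of PMMR uses the last two assumptions in the following stronger form.

**Condition W (Working form).** For all $\theta'\in\Theta$ and $s$, $\operatorname{tr}\Sigma_{\theta'}(s)\le\sigma^2$. Almost surely, $\widehat{\mathcal F}(\theta')\succeq\lambda_*I$ for all $\theta'\in\Theta$.

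The trace bound is their auxiliary proposition on subgaussian vectors, which omits a factor $d$. The almost sure bound is used in their Lemma 2, where $\lambda_*$ is taken out of an expectation at a data-dependent parameter. We treat both readings. Set $\kappa=GT\sigma^2/\lambda_*$ and
$$\Lambda=\begin{cases}T\kappa^2=G^2T^3\sigma^4/\lambda_*^2&\text{if Condition W is assumed,}\\[2pt]1300\,d\,\kappa^2&\text{otherwise.}\end{cases}$$
The first value is the constant of PMMR.

**Lemma 2.** *Let $\epsilon^*=\Lambda/(2N_{\mathrm{BPO}})$. Under Assumptions 1–4, the cross-entropy fit satisfies $\mathbb EH^2\le(Z/G)\,\epsilon^*$.*

We can now state the main theorem. Write $Z_k$ for the value of $Z$ at $\theta_k$.

**Theorem 2.** *Suppose that Assumptions 1–4 hold.*

*(i) If $\epsilon^*\le1$ and $\beta=\sqrt{\epsilon^*/(2-\epsilon^*)}$, then*
$$\operatorname{Var}[v_k\mid\theta_k]\le\frac1{N_{\mathrm{PG}}}\left(9Z_k^2+\frac{Z_k(Z_k+2G)\sqrt\Lambda}{\sqrt{2N_{\mathrm{BPO}}}}-\|\nabla J(\theta_k)\|^2\right).$$

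*(ii) If $N_{\mathrm{BPO}}=N_{\mathrm{PG}}=N/2$, $\beta\in(0,8/9]$ and $N\ge\Lambda(1+\beta^2)/(2\beta^2)$, then*
$$\operatorname{Var}[v_k\mid\theta_k]\le\frac{18Z_k^2-\|\nabla J(\theta_k)\|^2}{N}+\frac{Z_k(Z_k+2G)\sqrt\Lambda}{2N^{3/2}}.$$
*For $\beta\in[7/8,8/9]$, the condition on $N$ can be dropped.*

**Remark 2.** With $\Lambda=T\kappa^2$, these are exactly the two bounds in Theorem 4 of PMMR. Our statement departs from the printed one in three places, and the printed one is false in each.

- PMMR also condition on the fitting batch. The conditional bound can fail with positive probability (Example 1).
- PMMR allow every $\beta\in(0,1)$ in (ii). The bound can fail for each $\beta>8/9$ (Example 2).
- PMMR do not list Condition W. Without it, $\Lambda$ must grow linearly in $d$ (Example 1).

**Corollary 1.** *In the setting of Theorem 2(ii), let $\gamma<1$, $C_1=R_{\max}\sigma^2/(1-\gamma)^2$ and $\Delta=\sup_\Theta J-J(\theta_0)$. Let $\widetilde V$ and $C_2$ be constants such that, at every iteration,*
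$$\widetilde V\ge18Z_k^2-\|\nabla J(\theta_k)\|^2,\qquad C_2\ge\tfrac18C_1Z_k(Z_k+2G)\sqrt\Lambda .$$
*Run the algorithm with*
$$\alpha=\frac1{2C_1},\qquad N\ge\frac{3\widetilde V}{\epsilon^2}+\frac{1+3C_2/C_1}{\epsilon^{4/3}},\qquad K\ge\frac{12C_1\Delta}{\epsilon^2}.$$
*Then $\theta_{\mathrm{out}}$, drawn uniformly from $\theta_0,\dots,\theta_{K-1}$, satisfies $\mathbb E\|\nabla J(\theta_{\mathrm{out}})\|\le\epsilon$. Ignoring integer rounding, as the proof of PMMR does, it therefore suffices to use*
$$NK=12\Delta\left(\frac{3C_1\widetilde V}{\epsilon^4}+\frac{C_1+3C_2}{\epsilon^{10/3}}\right)$$
*trajectories. For REINFORCE and G(PO)MDP under Condition W, with $\|\varphi\|_\infty=\sup_{s,a}\|\varphi(s,a)\|$, one may take the constant of PMMR,*
$$C_2=\frac{R_{\max}^4\sigma^5\|\varphi\|_\infty\big(\sqrt T\sigma+2T\|\varphi\|_\infty\big)T^3}{2\lambda_*(1-\gamma)^5}.$$

With $\beta=7/8$, the corollary holds for every $\epsilon>0$.

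**Remark 3.** The two lemmas give more than Theorem 2. Together they read
$$\mathbb EM\le Z^2\left(\frac1{1-\beta}+\frac{\epsilon^*}{\beta}\right).\tag{2}$$
Choosing $\beta=\sqrt{\epsilon^*}/(1+\sqrt{\epsilon^*})$ yields $\mathbb EM\le Z^2(1+\sqrt{\epsilon^*})^2$. As $N_{\mathrm{BPO}}$ grows, this tends to the optimal value $Z^2$, whereas the bound of PMMR tends to $9Z^2$.

## 4 Related Works

**Active Importance Sampling** Hanna et al. (2017) learn a behavioral policy for policy evaluation. The algorithm, assumptions and target bounds considered here are due to PMMR, whose chi-square inequality adapts one of Bubeck and Sellke (2020). Molaei et al. (2026) and Huang et al. (2026) study actor-critic variants with different estimators.

**Defensive Mixtures** The second bound of Lemma 1 is the classical guarantee for defensive sampling (Hesterberg, 1995; Owen and Zhou, 2000). Dividing an integrand among the components of a mixture is the idea behind multiple IS and the balance heuristic (Veach and Guibas, 1995). What we add is the particular division that produces $H^2$. Campbell and Li (2019) relate IS error to the Hellinger distance. Delyon and Portier (2021) prove that defensive kernel proposals reach the optimal variance asymptotically. Aeckerle-Willems et al. (2026, Theorem 4.7) give a finite-sample defensive bound of similar shape to Lemma 1, in terms of integrated squared error and under additional integrability conditions.

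**Estimation and Optimization** Under Condition W, our proof of Lemma 2 shortens the standard argument, also followed by PMMR, that combines curvature with a centered score. The general case uses localization by convexity (Hjort and Pollard, 1993) and local strong convexity in the Fisher norm (Kakade et al., 2010; Ostrovskii and Bach, 2021). Corollary 1 uses the stochastic gradient argument of Ghadimi and Lan (2013) and the smoothness computation of Yuan et al. (2022).

## 5 Discussion and Conclusions

The guarantee for active IS rests on two facts: the fit is close to $p_*$ in Hellinger distance, and defensive sampling turns this closeness into a variance bound. The second fact needs no assumption on the policy class, so Lemma 1 applies to any fitting method with a Hellinger guarantee. We have not optimized the constant $1300$. In particular, we do not determine whether the printed constant remains valid when only the trace bound of Condition W is assumed.

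## References

- C. Aeckerle-Willems, I. Klebanov, S. Weissmann. Error bounds for importance sampling with estimated proposal distributions. arXiv:2605.19989, 2026.
- J. Baxter, P. Bartlett. Infinite-horizon policy-gradient estimation. *JAIR* 15, 2001.
- S. Bubeck, M. Sellke. First-order Bayesian regret analysis of Thompson sampling. *ALT*, 2020.
- T. Campbell, X. Li. Universal boosting variational inference. *NeurIPS*, 2019.
- B. Delyon, F. Portier. Safe adaptive importance sampling: a mixture approach. *Annals of Statistics* 49(2), 2021.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization* 23(4), 2013.
- J. Hanna, P. Thomas, P. Stone, S. Niekum. Data-efficient policy evaluation through behavior policy search. *ICML*, 2017.
- T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37(2), 1995.
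- N. Hjort, D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993.
- J. Huang, B. Cilingiroglu, T. Dreossi, Q. Bai, Z. Zhou. Variance-reduced post-training via action-level behavior policy optimization. arXiv:2612.40903, 2026.
- S. Kakade, O. Shamir, K. Sridharan, A. Tewari. Learning exponential families in high-dimensions: strong convexity and sparsity. *AISTATS*, 2010.
- M. Molaei, G. Paczolay, M. Papini, A. M. Metelli, M. Restelli. Actor-critic with active importance sampling. arXiv:2605.07094, 2026.
- D. Ostrovskii, F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics* 15(1), 2021.
- A. Owen, Y. Zhou. Safe and effective importance sampling. *JASA* 95, 2000.
- M. Papini, G. Manganini, A. M. Metelli, M. Restelli. Policy gradient with active importance sampling. *Reinforcement Learning Journal* 2, 645–675, 2024. arXiv:2405.05630.
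- E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.
- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 1992.
- R. Yuan, R. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.

## A Omitted Proofs

### A.1 Proofs of Section 3.1

**Proof of Lemma 1.** Since $p_*=fp/Z$, Cauchy–Schwarz in $\mathbb R^2$ gives, at every trajectory,
$$
p_*^2=\left(\sqrt{(1-\beta)q}\,\sqrt{\frac{p_*}{1-\beta}}+\sqrt{\beta p}\,\sqrt{\frac{f}{\beta Z}}\,\big(\sqrt{p_*}-\sqrt q\big)\right)^2
\le\Phi\left(\frac{p_*}{1-\beta}+\frac{G}{\beta Z}\big(\sqrt{p_*}-\sqrt q\big)^2\right).
$$
Multiply by $Z^2/\Phi$ and integrate. The second bound follows from $\Phi\ge\beta p$ and $\mathbb E_pf^2\le ZG$. ∎

**Proof of Theorem 1.** If $\varepsilon=0$, then $\Phi=p_*$ and $M=Z^2$. Otherwise, note that $\sqrt{\varepsilon/2}\le\beta\le\sqrt\varepsilon$. For $\beta\le3/4$, the first bound of Lemma 1 gives $\mathbb EM\le4Z^2+ZG\sqrt{2\varepsilon}$. For $\beta>3/4$, the second gives $M\le2\beta ZG\le2ZG\sqrt\varepsilon$. ∎

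### A.2 Proofs of Section 3.2

**Proof of Lemma 2 under Condition W.** Define
$$\psi(\tau)=\sum_t\bar\varphi_{\theta^*}(s_t,a_t),\qquad b(s,u)=\log\mathbb E_{a\sim\pi_{\theta^*}(\cdot|s)}e^{u^\top\bar\varphi_{\theta^*}(s,a)}\in\Big[0,\tfrac12\sigma^2\|u\|^2\Big].$$
Assumptions 1 and 2 give $\log(p_{\theta^*+u}/p_*)=u^\top\psi-\sum_tb(s_t,u)$. Under $p_*$, the terms of $\psi$ are martingale differences, so $\mathbb E_{p_*}\psi=0$ and $\mathbb E_{p_*}\psi\psi^\top=\mathbb E_{p_*}\sum_t\Sigma_{\theta^*}(s_t)$. In particular, with $\tilde u=\tilde\theta-\theta^*$,
$$H^2\le D_{\mathrm{KL}}(p_*\|q)=\mathbb E_{p_*}\sum_tb(s_t,\tilde u)\le\tfrac12T\sigma^2\|\tilde u\|^2.\tag{3}$$
The vector $\tilde u$ minimizes, over $\Theta-\theta^*$, the convex function
$$\ell(u)=\frac1n\sum_if(\tau_i)\sum_tb(s_t^i,u)-\xi^\top u,\qquad\text{where}\quad\xi=\frac1n\sum_if(\tau_i)\psi(\tau_i).$$
This function has $\ell(0)=0$, $\nabla\ell(0)=-\xi$ and $\nabla^2\ell(u)=\widehat{\mathcal F}(\theta^*+u)$. Since $fp=Zp_*$, the terms of $\xi$ are centered, and
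$$\mathbb E\,\xi\xi^\top=\frac1n\mathbb E_p[f^2\psi\psi^\top]\preceq\frac Gn\mathcal F_*,\qquad\mathcal F_*:=Z\,\mathbb E_{p_*}\psi\psi^\top=\mathbb E\,\widehat{\mathcal F}(\theta^*).\tag{4}$$

Only now do we use Condition W. Optimality gives $\nabla\ell(\tilde u)^\top\tilde u\le0$, so strong convexity yields
$$\lambda_*\|\tilde u\|^2\le\big(\nabla\ell(\tilde u)-\nabla\ell(0)\big)^\top\tilde u\le\|\xi\|\,\|\tilde u\| .$$
Moreover, $\mathbb E\|\xi\|^2\le(G/n)\operatorname{tr}\mathcal F_*\le GZT\sigma^2/n$. By (3), $\mathbb EH^2\le\frac ZG\cdot\frac{\kappa^2}{2n}\le\frac ZG\epsilon^*$. ∎

The case without Condition W is proved in Appendix A.3.

**Proof of Theorem 2.** Part (i) follows from (1), Theorem 1 and Lemma 2, since $Z\le G$.

In part (ii) we have $\epsilon^*=\Lambda/N$. By (1), it suffices to show that $\mathbb EM\le9Z^2+\frac12ZG\sqrt{\epsilon^*}$.

Suppose that $\beta\le7/8$. The condition on $N$ gives $\epsilon^*\le2\beta^2/(1+\beta^2)\le\beta$, so (2) gives $\mathbb EM\le9Z^2$.

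Suppose that $7/8\le\beta\le8/9$. If $G\le7Z$, then $M\le ZG/\beta\le8Z^2$. If $G>7Z$, Lemma 2 gives $\mathbb E\min\{1,H^2\}\le\mathbb EH\le\sqrt{\epsilon^*/7}$. Lemma 1 then gives $\mathbb EM\le9Z^2+\frac87ZG\sqrt{\epsilon^*/7}$, and $8/(7\sqrt7)<1/2$. ∎

**Proof of Corollary 1.** *Smoothness.* The exponential moments in Assumption 3 allow differentiation under the integral. For a unit vector $u$,
$$u^\top\nabla^2J(\theta)u=\sum_t\gamma^t\,\mathbb E_{p_\theta}\Big[R(s_t,a_t)\Big(\Big(\sum_{l\le t}u^\top\bar\varphi_\theta(s_l,a_l)\Big)^2-\sum_{l\le t}u^\top\Sigma_\theta(s_l)u\Big)\Big].$$
Both terms of the inner difference are nonnegative and have mean at most $(t+1)\sigma^2$. Hence $\|\nabla^2J\|\le2C_1$. Since $v_k$ is unbiased and $\alpha=1/(2C_1)$,
$$\mathbb E[J(\theta_{k+1})\mid\theta_k]-J(\theta_k)\ge\frac{\|\nabla J(\theta_k)\|^2-\operatorname{Var}[v_k\mid\theta_k]}{4C_1}.\tag{5}$$

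*Rate.* Put $c=3C_2/C_1$, $N_1=3\widetilde V/\epsilon^2$ and $N_2=(1+c)\epsilon^{-4/3}$, so that $N\ge N_1+N_2$. From $(1+c)^3\ge4c^2$ we get $2c\le\epsilon^2N_2^{3/2}$. Theorem 2(ii) therefore gives
$$\operatorname{Var}[v_k\mid\theta_k]\le\frac1N\Big(\widetilde V+\frac{4c}{3\sqrt{N_2}}\Big)\le\frac{\epsilon^2}N\Big(\frac{N_1}3+\frac{2N_2}3\Big)\le\frac23\epsilon^2 .$$
Summing (5) over $k<K$ yields $\mathbb E\|\nabla J(\theta_{\mathrm{out}})\|^2\le4C_1\Delta/K+\frac23\epsilon^2\le\epsilon^2$. Jensen's inequality gives the claim.

*The constant $C_2$.* Both estimators are sums over $t$ of $\gamma^tR(s_t,a_t)$ times a partial sum of at most $T$ scores. Such a partial sum has norm at most $2T\|\varphi\|_\infty$ and, under Condition W, second moment at most $T\sigma^2$. With $B=R_{\max}/(1-\gamma)$, we may thus take $G=2BT\|\varphi\|_\infty$, and $Z_k\le B\sqrt T\sigma$. Therefore
$$\frac{C_1}8Z_k(Z_k+2G)\sqrt\Lambda\le\frac{C_1}8\cdot B\sqrt T\sigma\cdot2B\big(\sqrt T\sigma+2T\|\varphi\|_\infty\big)\cdot\frac{2B\|\varphi\|_\infty T^{5/2}\sigma^2}{\lambda_*},$$
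and the right side is the stated value. ∎

### A.3 Lemma 2 without Condition W

We keep the notation of Appendix A.2. Equations (3) and (4) remain valid. Assumptions 3 and 4 give $\lambda_*I\preceq\mathcal F_*\preceq ZT\sigma^2I$, and hence $\kappa\ge G/Z$.

*Local curvature.* We claim that
$$b(s,u)\ge\tfrac13u^\top\Sigma_{\theta^*}(s)u-\sigma^4\|u\|^4.\tag{6}$$
Let $X=u^\top\bar\varphi_{\theta^*}(s,a)$ with $a\sim\pi_{\theta^*}(\cdot|s)$, and let $y=\sigma\|u\|$. If $y>1$, the right side of (6) is negative. If $y\le1$, then $0\le b\le y^2/2\le1/2$, so $e^b\le1+b+b^2\le1+b+y^4/4$.

For all real $x$,
$$e^x\ge1+x+\frac{x^2}2+\frac{x^3}6\ge1+x+\frac{x^2}3-\frac{x^4}{24},$$
because the last two expressions differ by $x^2(x+2)^2/24$. Integrating the subgaussian tail bound $\mathbb P(|X|>t)\le2e^{-t^2/(2y^2)}$ gives $\mathbb EX^4\le16y^4$. Thus $e^b=\mathbb Ee^X\ge1+\frac13\mathbb EX^2-\frac23y^4$. Comparing the two bounds on $e^b$ proves (6).

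*Localization.* Let $r=\lambda_*/(\sqrt{6Z}\,T\sigma^2)$. Shrink $\tilde u$ toward $0$ to a vector $\bar u$ with
$$w:=\|\mathcal F_*^{1/2}\bar u\|=\min\big\{\|\mathcal F_*^{1/2}\tilde u\|,\,r\big\}.$$
Then $H^2\le2(w/r)^2$. This is immediate if $w=r$. If $w<r$, then (3) gives $H^2\le T\sigma^2w^2/(2\lambda_*)\le(w/r)^2$, using $\lambda_*\le ZT\sigma^2$.

Define three sampling errors,
$$\eta_1=\frac{\|\mathcal F_*^{-1/2}\xi\|}{r},\qquad\eta_2=\big\|\mathcal F_*^{-1/2}\widehat{\mathcal F}(\theta^*)\mathcal F_*^{-1/2}-I\big\|_{\mathrm{Frob}},\qquad\eta_3=\Big|\frac1{nZ}\sum_if(\tau_i)-1\Big|.$$
Convexity gives $\ell(\bar u)\le0$. Also, $ZT\sigma^4\|\bar u\|^4\le ZT\sigma^4r^2w^2/\lambda_*^2\le w^2/6$. By (6),
$$0\ge\ell(\bar u)\ge\frac{1-\eta_2}3w^2-\frac{1+\eta_3}6w^2-\eta_1rw .$$
Since $w\le r$, it follows that $w/r\le6\eta_1+2\eta_2+\eta_3$.

*Moments.* Put $m=(Z/G)\,d\kappa^2/n$. By (4), $\mathbb E\eta_1^2\le Gd/(nr^2)=6m$. The whitened matrix in $\eta_2$ is an average of $n$ independent copies of a matrix $Y$ with $\mathbb EY=I$ and $0\preceq Y\preceq\kappa I$. Hence $\mathbb E\eta_2^2\le\mathbb E\operatorname{tr}(Y^2)/n\le d\kappa/n\le m$. Finally, $\mathbb E\eta_3^2\le G/(Zn)\le m$. Minkowski's inequality now gives
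$$\mathbb EH^2\le2(6\sqrt6+3)^2\,m\le650\,m=\frac ZG\,\epsilon^*.\qquad∎$$

## B Counterexamples

PMMR state and argue their variance bounds for a general single-trajectory estimator, and the examples use this generality. In both, $T=1$, the rewards vanish, and $s_0$ is a fair sign that the policy ignores. The estimator is $s_0$ times a function of the action. Every term of $v_k$ then has mean $0=\nabla J$, so the variance given $q$ is exactly $M/N_{\mathrm{PG}}$.

**Example 1 (Conditioning and dimension).** Let $\pi_\theta=\mathcal N(\theta,I_d)$, $\Theta=\mathbb R^d$ and $g_\theta=s_0e_1$, where $e_1$ is a unit vector. Assumptions 1–4 hold with $p_*=p$ and $Z=G=\sigma=\lambda_*=1$. Condition W holds when $d=1$. The fit is the sample mean, so $\tilde u\sim\mathcal N(0,I_d/n)$. With $X$ standard normal, bounded convergence gives
$$M=\mathbb E_X\frac1{\beta+(1-\beta)\exp\big(\|\tilde u\|X-\|\tilde u\|^2/2\big)}\longrightarrow\frac1\beta\qquad\text{as }\|\tilde u\|\to\infty.$$
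Take any $\Lambda\ge1$, for instance the printed value $\Lambda=1$, and let $n=\lceil100\Lambda\rceil$. The weight in Theorem 2(i) satisfies $19<1/\beta<21$, while the bound claimed for $M$ is $9+3\sqrt{\epsilon^*}<10$.

Already for $d=1$, we have $M>10$ with positive probability. The bound therefore fails conditionally on the fitting batch. If $d\to\infty$ with $\Lambda=o(d)$, then $\|\tilde u\|\to\infty$ in probability, so eventually $\mathbb EM>10$. Thus, under Assumptions 1–4 alone, even the averaged bound requires $\Lambda$ of order at least $d$.

**Example 2 (The defensive weight).** Let the actions be $\{0,1\}$, with $\varphi(s,a)=a$, and fix a small $\delta>0$. Let $\Theta$ be the compact interval on which $\pi_\theta(1)\in[\delta^2,1-\delta]$. Choose $\theta^*$ with $\pi_{\theta^*}(1)=1-\delta$, and set $g_\theta=s_0\,\pi_{\theta^*}(a_0)/\pi_\theta(a_0)$.

For every target, $Z=1$ and $p_*=p_{\theta^*}$. The statistic $\varphi$ is bounded, and $f$ and $\Sigma_\theta$ are bounded above and away from zero. Hence Assumptions 1–4 and Condition W hold. At the target with $\pi_\theta(1)=\delta$,
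$$M\ge\frac{(1-\delta)^2}{\beta\delta+(1-\beta)\,\pi_{\tilde\theta}(1)}.$$

Fix $\beta>8/9$. For small $\delta$, every fit has $M\ge(1-\delta)^2/(\delta+1-\beta)>9$. The variance $2\,\mathbb EM/N$ then exceeds the bound $18/N+O(N^{-3/2})$ of Theorem 2(ii) for large $N$. The threshold $8/9$ is therefore sharp.

Finally, the first display in Theorem 2 of PMMR asserts that, for all $\beta$ and $\tilde\theta$,
$$M-Z^2\le4Z(Z+\beta G_\theta)\Big(2+\frac{1-\beta}\beta D_{\mathrm{KL}}(p_*\|q)\Big),\qquad G_\theta=\operatorname{ess\,sup}f .$$
Take $\beta=\delta$ and $\pi_{\tilde\theta}(1)=\delta^2$. Then $G_\theta\le1/\delta$ and $D_{\mathrm{KL}}(p_*\|q)\le2\log(1/\delta)$, so the right side is $O(\delta^{-1}\log(1/\delta))$. But $M\ge(1-\delta)^2/(2\delta^2)$, and the inequality fails as $\delta\to0$.
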